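# Sharp Error Floors for the Cartesian Gaussian Additive Noise Model with a Fixed Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the causal graph of $p$ features can be learned from $n$ samples that interact through an unknown graph of small strength $\eta$. We work in the Cartesian linear Gaussian additive noise model, with $p\ge2$ fixed and both causal orderings known. On compact, full-dimensional sets of generic feature graphs, the minimax error has order $n^{-1/2}+\eta^{\lceil2\sqrt{p+1}\rceil}$. The exponent falls to $4$ in a small neighborhood of a chain, and to $2$ when the diagonal of the feature matrix is also unknown. Thus no estimator is consistent as the number of samples grows. The lower bounds use sample graphs of bounded degree and hold even for infinitely many samples. The matching upper bounds use only the empirical covariance of the features.

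## 1 Introduction

Gene regulatory networks are often estimated from cells that influence one another. To account for this, Andrew et al. [1] proposed the Cartesian linear Gaussian additive noise model ($\boxplus$-LGAM). For $n$ cells and $p$ genes, it reads

$$X=AX+XC^T+E,\qquad E_{ij}\sim_{i.i.d.}\mathcal N(0,1).\tag{1}$$

The strictly lower triangular matrices $A$ and $C$ are the weighted adjacency matrices of the cell graph and the gene graph.

Andrew et al. estimate both graphs by penalized likelihood. They call a dataset 'lopsided' when one axis is much longer than the other, and add a Frobenius penalty so that a solution exists in this case. Their single-cell example, with 640 cells and 11 genes, is very lopsided.

Their recovery bound covers both graphs together and grows with their total number of edges. Often, however, only the gene graph is wanted. It has a fixed number of parameters, and every cell carries information about them. One might therefore hope for a better bound, or a better estimator, under which its error vanishes as cells are added. We show that there is none, and we find the order of the error that remains.

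### 1.1 Our contributions

We give an estimator that cancels the leading effects of the cell graph without learning it (Theorem 1). We prove matching lower bounds, for fixed $p$ and weak cell interactions, on three kinds of parameter set (Theorem 2). The main construction is an infinite cell graph of bounded degree whose data reveal almost nothing beyond one $p\times p$ covariance matrix (Theorem 3).

### 1.2 Notation

Fix $p\ge2$. We use the following sets of $p\times p$ matrices.

- $\mathbb T$ contains the strictly lower triangular matrices.
- $\mathbb U\subset\mathbb T$ contains those with every $C_{i+1,i}\ne0$, that is, the graphs with a unique causal ordering. A *chain* is an element of $\mathbb U$ with no other edges.
- $\mathbb L$ contains the lower triangular matrices whose diagonal entries are less than $1$. Equation 1 also makes sense for $C\in\mathbb L$.
- $\mathbb S$ contains the symmetric matrices, and $\mathbb S_r\subseteq\mathbb S$ those supported on the entries $(a,b)$ with $a+b\le r$.

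Let $\mathbb A_n(\eta)$ be the set of strictly lower triangular $n\times n$ matrices of operator norm at most $\eta$. Put $\Delta=34^{p^2}$. The subset $\mathbb A_n^{\rm sp}(\eta)$ consists of those with at most $p^2$ nonzero entries per row, at most $\Delta$ per column, and all entries bounded in absolute value by $\eta/\Delta$. For this sparse class we allow $n=\infty$.

Unmarked matrix norms are Frobenius norms. For a set $\mathbb K$ of gene matrices, the minimax error is

$$R_n(\mathbb K,\eta)=\inf_{\hat C}\ \sup_{C\in\mathbb K,\ A\in\mathbb A_n(\eta)}\mathbb E\|\hat C-C\|.$$

We define $R_n^{\rm sp}\le R_n$ in the same way using $\mathbb A_n^{\rm sp}(\eta)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $p$, on $\mathbb K$ and on a base point $C_*$. The same holds for the meaning of 'small $\eta$'. None depends on $n$.

## 2 Background

### 2.1 Kronecker-structured estimation

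Under the matrix normal distribution, $\mathbb E[X^TX]$ is proportional to the feature covariance, whatever the dependence between samples. Zhou [12] estimates both graphs of that model from one matrix. Li et al. [8] learn a directed feature graph in it when the sample network is observed.

The $\boxplus$-LGAM behaves differently. A signal passed between cells traverses the gene graph again, so the cell graph changes the shape of the gene covariance. Its weights are incidental parameters in the sense of Neyman and Scott [9]. Their example shows that maximum likelihood can be inconsistent even when another estimator works, whereas we must exclude every estimator.

Peters and Bühlmann [10] use equal noise variances to identify a causal ordering. We use the extra equations supplied by known variances to remove bias.

### 2.2 Hidden dependence

Hoff [5] averages over random rotations to show the limits of invariant tests for row dependence. Closer to our construction is the broken sample problem of Bai and Hsing [2], in which dependent observations are paired by a hidden matching. Jiao et al. [6] determine when such dependence can be detected. Chen et al. [3] obtain lower bounds by hiding a matching in each of several blocks, and find that the number of blocks acts as the sample size.

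We borrow the idea of hiding links at random, and combine it with autoregression along cell lineages, as in Cowan and Staudte [4]. This alone does not give an error floor. With a known ordering, our $n$ cells form about $\log n$ generations, and the information leaked by each generation accumulates. Our additional step is to mix in cells with randomized covariances, which makes the leak summable.

## 3 The proposed estimator

For a gene matrix $C$, write $M=(I-C)^{-1}$, $Z=M-I$ and $G_a=MZ^{a-1}$. For $H\in\mathbb S$, define

$$\Lambda(C,H)=\sum_{a,b=1}^pH_{ab}G_aG_b^T,\qquad \Sigma(C,H)=M\big(I+\Lambda(C,H)\big)M^T,$$

and let $V(C,H)\in\mathbb R^p$ be the diagonal of $\Lambda(C,H)$.

Let $\hat\Sigma=X^TX/n$. For $C\in\mathbb T$, we will see that $\mathbb E\hat\Sigma=\Sigma(C,H)$, where $H$ depends only on $A$ and $H_{ab}=O(\eta^{a+b})$. We therefore fit the largest entries of $H$ along with $C$. For an integer $r\ge2$ and a small constant $\tau>0$, take any measurable minimizer

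$$(\hat C,\hat H)\in\underset{C\in\mathbb K,\ H\in\mathbb S_{r-1},\ \|H\|\le\tau}{\operatorname{argmin}}\ \|\hat\Sigma-\Sigma(C,H)\|.\tag{2}$$

For $r=2$ we have $\mathbb S_1=\{0\}$, so the estimator treats the cells as independent.

**Theorem 1.** *Let $\mathbb K$ be compact. Suppose either that $\mathbb K\subset\mathbb T$ and $V(C,\cdot)$ is injective on $\mathbb S_{r-1}$ for every $C\in\mathbb K$, or that $\mathbb K\subset\mathbb L$ and $r=2$. There is $\tau>0$ such that, for small $\eta$ and all $n$, $C\in\mathbb K$ and $A\in\mathbb A_n(\eta)$,*

$$\mathbb E\|\hat C-C\|\lesssim n^{-1/2}+\eta^r.$$

A covariance matrix has $p$ more free entries than a matrix in $\mathbb T$, so at most $p$ entries of $H$ can be fitted. For $r\le p+1$ we have $\dim\mathbb S_r=\lfloor r^2/4\rfloor$. Checking $p=2$ separately, the least $r$ with $\dim\mathbb S_r>p$ is

$$r_p=\big\lceil2\sqrt{p+1}\,\big\rceil.$$

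**Definition 1 (Generic gene graphs).** *Let $\mathbb G$ be the set of $C\in\mathbb U$ for which $V(C,\cdot)$ is injective on $\mathbb S_{r_p-1}$ and maps $\mathbb S_{r_p}$ onto $\mathbb R^p$.*

**Proposition 1.** *The complement of $\mathbb G$ in $\mathbb T$ is a proper algebraic subset. In particular, $\mathbb G$ is open, dense and of full measure.*

All proofs are in the supplementary material.

## 4 Theory

Equation 2 ignores the ordering of the cells, the sparsity of their graph, and all higher moments. Our main result says that using them cannot improve the rate.

**Theorem 2 (Error Floor Theorem).** *Let $\mathbb K$ be compact, and suppose one of the following holds.*

*(a) $\mathbb K\subset\mathbb G$ has nonempty interior in $\mathbb T$, and $r=r_p$.*

*(b) $\mathbb K\subset\mathbb U$, its interior in $\mathbb T$ contains a chain, and $r=4$.*

*(c) $\mathbb K\subset\mathbb L$, its interior in $\mathbb L$ meets $\mathbb U$, and $r=2$.*

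*Then, for small $\eta>0$ and all $n\ge1$,*

$$R_n^{\rm sp}(\mathbb K,\eta)\asymp R_n(\mathbb K,\eta)\asymp n^{-1/2}+\eta^r.$$

*Moreover, there are $C_0,C_1\in\mathbb K$ with $\|C_0-C_1\|\asymp\eta^r$, and random $A_0,A_1\in\mathbb A_\infty^{\rm sp}(\eta)$, such that the laws of the first $n$ cells under $(A_0,C_0)$ and $(A_1,C_1)$ are within $O(\eta^{1/3})$ in total variation for every $n$.*

Random cell graphs are always independent of the noise. Since the hard instances do not change with $n$, even pointwise consistency fails.

**Corollary 1.** *Let $\mathbb K\subset\mathbb T$ be nonempty and open, and let $\eta>0$. For every sequence of estimators $\hat C_n$, there are a fixed $C\in\mathbb K$ and a fixed $A\in\mathbb A_\infty^{\rm sp}(\eta)$ under which $\hat C_n$ does not converge to $C$ in probability.*

To state the construction behind these results, let $\langle\cdot,\cdot\rangle$ be the inner product of the coefficient sequences of power series. Put

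$$u_*(\zeta)=\zeta+\zeta^p,\qquad h^*_{ab}=\langle u_*^a,u_*^b\rangle,\qquad h[\epsilon]_{ab}=\epsilon^{a+b}h_{ab}\quad(h\in\mathbb S).$$

**Theorem 3 (Hiding Theorem).** *Fix $C_*\in\mathbb U$. There are $\rho>0$ and a neighborhood of $C_*$ in $\mathbb L$ with the following property. Let $\eta$ be small and $\epsilon=\eta/(3\Delta)$. For each $C$ in the neighborhood and each $h\in\mathbb S$ with $\|h-h^*\|\le\rho$, there is a random $A\in\mathbb A_\infty^{\rm sp}(\eta)$ under which the law of the first $n$ cells is within $O(\eta^{1/3})$, in total variation, of a law determined by $n$, $\epsilon$ and $\Sigma(C,h[\epsilon])$. The bound is uniform in $n$, $C$ and $h$.*

## 5 Results

### 5.1 Direct and mediated regulation

The floor affects the recovery of edges as well as their weights.

**Corollary 2.** *Let $p=3$, and let $C_0$ be a chain $1\to2\to3$ with $(C_0)_{21}^2\ne3$. For small $\eta$, there is $C_1\in\mathbb T$ with a direct edge $1\to3$ of magnitude $\asymp\eta^4$ such that the following holds for all $n$. For every test of $C_0$ against $C_1$, the two error probabilities, each maximized over $\mathbb A_n^{\rm sp}(\eta)$, sum to at least $1-O(\eta^{1/3})$.*

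### 5.2 Lopsided data

In the normalization of Andrew et al., the gene factor is $\sqrt n\,(I/2-C)$. Their Theorem 2 contains a factor $\sqrt s$, where $s$ counts the nonzero entries of both factors. Our sparse instances have $s\asymp n$, and every estimator has worst-case error $\gtrsim\eta^r\sqrt s$ on the gene factor alone. For fixed $\eta$, the dependence on the size of the cell graph is therefore unavoidable, even if that graph is of no interest.

Their estimator also leaves the diagonals of the factors free. Case (c) shows the price of not knowing the gene diagonal. For fixed $p$, modeling the cell graph then improves the worst-case error by at most a constant factor over treating the cells as independent.

## 6 Discussion

With a fixed set of genes, extra cells improve the order of the worst-case error only until $n$ is about $\eta^{-2r}$. Regularization can make a lopsided problem solvable, but it cannot remove this floor. For generic graphs, measuring more genes raises the exponent, at the rate $2\sqrt p$.

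We have not tracked how the constants depend on $p$, nor optimized the degree bound $\Delta$. Our parameter sets have nonempty interior, so no gene edge allowed by the ordering is known to be absent; such knowledge could improve the rates. The exponents at other nongeneric graphs, and the case of growing $p$, remain open.

## References

[1] B. Andrew, D. R. Westhead, and L. Cutillo. The Cartesian Gaussian Additive Noise Model for Causal Inference with Dependent Samples. *NeurIPS Workshop on New Perspectives in Advancing Graph Machine Learning*, 2025.

[2] Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 2005.

[3] A. Chen, C. Gentile, H. Kaplan, and T. Koren. Supervised Learning with Hidden Correspondences. arXiv:2612.02241, 2026.

[4] R. Cowan and R. Staudte. The bifurcating autoregression model in cell lineage studies. *Biometrics*, 1986.

[5] P. D. Hoff. Limitations on detecting row covariance in the presence of column covariance. arXiv:1512.09020, 2015.

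[6] S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

[7] Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, 1986.

[8] H. Li, O. H. Madrid Padilla, and Q. Zhou. Learning Gaussian DAGs from Network Data. *Journal of Machine Learning Research*, 2024.

[9] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

[10] J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 2014.

[11] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

[12] S. Zhou. Gemini: Graph estimation with matrix variate normal instances. *Annals of Statistics*, 2014.

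# Supplementary material

## A Generic gene graphs

For $C\in\mathbb T$, we may use the entries of $M$ below the diagonal as coordinates. The coordinate $V_i$ depends only on the first $i$ rows of $M$, and $V_1(C,H)=H_{11}$.

**Lemma 1.** *Let $C\in\mathbb U$, and let $F_1,\dots,F_p$ be a basis of the space of polynomials in $Z$. Then the $p^2$ matrices $F_aF_b^T$ are linearly independent. In particular, $\Lambda(C,\cdot)$ is a bijection of $\mathbb S$.*

*Proof.* By a change of basis we may take $F_a=Z^{a-1}$. Then $F_aF_b^T$ vanishes in rows before $a$ and in columns before $b$. Its $(a,b)$ entry is $(Z^{a-1})_{a1}(Z^{b-1})_{b1}$, a nonzero product of subdiagonal entries of $C$. This triangular pattern gives independence. Finally, the $G_a$ form a basis because $M=I+Z$ is invertible. ∎

We record two formulas. Suppose row $i$ of $M$ is $(v,1,0,\dots,0)$, and let $M'$ and $Z'$ be the leading blocks of size $i-1$. Then

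$$\text{row } i\text{ of }G_a=(vZ'^{\,a-2}M',0,\dots,0)\qquad(a\ge2).\tag{3}$$

Also, $G_a=C^{a-1}(I-C)^{-a}=\sum_l\binom l{a-1}C^l$. For a chain this gives

$$(G_a)_{ij}=\binom{i-j}{a-1}M_{ij}\qquad(i\ge j).\tag{4}$$

Let $H^{(b)}\in\mathbb S_{b+1}$ have ones at $(1,b)$ and $(b,1)$ and zeros elsewhere. For a chain, Equation 4 implies

$$V_i(C,H^{(b)})=0\quad(i<b),\qquad V_b(C,H^{(b)})\ne0.\tag{5}$$

**Proof of Proposition 1.** Maximal rank is the nonvanishing of some minor. It therefore suffices to find, for each $r\ge2$, one $C\in\mathbb U$ for which $V_1,\dots,V_d$ are independent functionals on $\mathbb S_r$, where $d=\min(p,\dim\mathbb S_r)$.

Take the first $\min(r-1,p)$ rows of $M$ from a chain. The corresponding functionals are independent by Equation 5.

Now let $r\le i\le d$, and suppose the first $i-1$ rows have been chosen. Pick a nonzero $\lambda\in\mathbb S_r$ annihilated by $V_1,\dots,V_{i-1}$. Then $\lambda_{11}=0$, so Equation 3 gives

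$$V_i(C,\lambda)=v\Big(\sum_{a,b}\lambda_{ab}F_aF_b^T\Big)v^T,\qquad F_1=I,\quad F_a=Z'^{\,a-2}+Z'^{\,a-1}\quad(a\ge2).$$

Only indices $a,b\le r-1\le i-1$ occur. By Lemma 1 in dimension $i-1$, the symmetric matrix in parentheses is nonzero. We can thus choose $v$ with $v_{i-1}\ne0$ and $V_i(C,\lambda)\ne0$. This makes $V_i$ independent of its predecessors. Fill any rows after the $d$th with a nonzero subdiagonal entry. ∎

## B Proof of Theorem 1

Put $Y=A(I-A)^{-1}$. Equation 1 is equivalent to $X=(AX+E)M^T$. Hence $X'=X-EM^T$ satisfies $X'=YE(M^2)^T+YX'Z^T$, and iterating gives

$$X=EM^T+\sum_{a\ge1}Y^aE(MG_a)^T.$$

Set $H_{ab}=\operatorname{tr}[(Y^a)^TY^b]/n$, so that $|H_{ab}|\le(2\eta)^{a+b}$. Since $\operatorname{tr}Y^a=0$ for $a\ge1$,

$$\mathbb E\hat\Sigma=M\Big(I+\sum_{a,b\ge1}H_{ab}G_aG_b^T\Big)M^T.$$

If $C\in\mathbb T$, then $G_a=0$ for $a>p$. Under either hypothesis, let $H'\in\mathbb S_{r-1}$ retain the entries with $a,b\le p$ and $a+b<r$. For small $\eta$, summing a geometric series gives $\mathbb E\hat\Sigma=\Sigma(C,H')+O(\eta^r)$.

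Each entry of $n\hat\Sigma$ is a quadratic form of bounded operator norm in $np$ independent standard Gaussians. Its variance is $O(n)$, so

$$\mathbb E\|\hat\Sigma-\Sigma(C,H')\|\lesssim n^{-1/2}+\eta^r.\tag{6}$$

The derivative of $\Sigma$ at $(C,0)$ in the direction $(B,\lambda)$ is

$$M\big[BM+(BM)^T+\Lambda(C,\lambda)\big]M^T.\tag{7}$$

Under the first hypothesis, this is injective on $\mathbb T\times\mathbb S_{r-1}$. Indeed, the bracket has diagonal $V(C,\lambda)$, so its vanishing forces $\lambda=0$ and then $B=0$. Under the second hypothesis, $\lambda=0$ and $BM$ is lower triangular, so it is again injective.

We claim that, for some $\tau,c>0$,

$$\|\Sigma(C,H)-\Sigma(\tilde C,\tilde H)\|\ge c\,\|(C,H)-(\tilde C,\tilde H)\|$$

on the feasible set of Equation 2. Otherwise there is a sequence of violating pairs with $\tau,c\to0$. Along a subsequence, $C$ and $\tilde C$ converge. Their limits agree, because $M$ is the Cholesky factor of $\Sigma(C,0)$. The normalized differences then have a subsequence converging to a unit vector in the kernel of Equation 7, a contradiction.

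For small $\eta$, the pair $(C,H')$ is feasible. Hence $c\|\hat C-C\|\le2\|\hat\Sigma-\Sigma(C,H')\|$, and Equation 6 finishes the proof. ∎

## C Proof of Theorem 3

Writing cells as column vectors, the model is $x_i=M(e_i+\sum_{j<i}A_{ij}x_j)$.

### C.1 A single lineage

Let $u$ and $w$ be real polynomials in $\zeta$ of degree at most $p^2$, with no constant term. Consider a line of cells $y_0,\dots,y_t$ satisfying

$$y_i=M\Big(e_i+\epsilon\sum_lu_ly_{i-l}\Big)\quad(i<t),\qquad y_t=M\Big(e_t+\epsilon\sum_lw_ly_{t-l}\Big),$$

where cells with negative index are zero. Then $y_t=\sum_{l=0}^t\Psi_le_{t-l}$, where

$$\Psi(\zeta)=\sum_l\Psi_l\zeta^l=M+\epsilon wM^2(I-\epsilon uM)^{-1}.$$

Suppose the coefficient norms $\|u\|_1$ and $\|w\|_1$ are at most $3$. For small $\epsilon$, the function $\Psi-M$ is analytic and $O(\epsilon)$ on $|\zeta|\le2$. Thus $\|\Psi_l\|\lesssim\epsilon2^{-l}$ for $l\ge1$, and

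$$\Big\|\operatorname{Cov}(y_t)-\sum_{l\ge0}\Psi_l\Psi_l^T\Big\|\lesssim\epsilon^24^{-t}.\tag{8}$$

Call the infinite sum the *limiting covariance* of $(u,w)$.

**Lemma 2.** *There is $\rho>0$ such that the following holds for small $\epsilon$ and $C\in\mathbb L$ near $C_*$. If $\|h-h^*\|\le\rho$, there is $u$ such that $(u,u)$ has limiting covariance $\Sigma(C,h[\epsilon])$. For this $u$ and any $h'\in\mathbb S$ with $\|h'-h^*\|\le2\rho$, there is $w$ such that $(u,w)$ has limiting covariance $\Sigma(C,h'[\epsilon])$. Both have coefficient norm at most $3$.*

*Proof.* By Cayley–Hamilton,

$$(I-yZ)^{-1}=\sum_{a=1}^py^{a-1}\kappa_a(y)Z^{a-1}.$$

Here $\kappa_a(y)$ is the truncation of $\det(I-yZ)$ to degree $p-a$, divided by $\det(I-yZ)$. In particular, $\kappa_a(0)=1$. Taking $y=\epsilon u/(1-\epsilon u)$ gives

$$\Psi=M+\sum_{a=1}^p\epsilon^a\psi_aMG_a,\qquad\psi_a=\frac{wu^{a-1}\kappa_a(y)}{(1-\epsilon u)^a}.$$

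The $\psi_a$ have no constant term. The limiting covariance is therefore $\Sigma(C,\Gamma[\epsilon])$, where $\Gamma_{ab}=\langle\psi_a,\psi_b\rangle$. The map $\Gamma(\epsilon,C,u,w)$ is smooth near $(0,C_*,u_*,u_*)$, and at $\epsilon=0$ its entries are $\langle wu^{a-1},wu^{b-1}\rangle$.

We show that its derivative at this point is onto $\mathbb S$, both when only $w$ varies and when $u=w$ vary together. Suppose $\lambda\in\mathbb S$ is orthogonal to the image. Differentiating in the direction $\zeta^l$ gives

$$\sum_{a,b}m_a\lambda_{ab}\langle\zeta^lu_*^{a-1},u_*^b\rangle=0\qquad(1\le l\le p^2),$$

where $m_a=1$ in the first case and $m_a=a$ in the second.

The inner product is the coefficient of $\zeta^l$ in $u_*(\zeta)^bu_*(1/\zeta)^{a-1}$. This Laurent polynomial has leading term $\zeta^{pb-a+1}$. As $(a,b)$ varies, these exponents run through $1,\dots,p^2$ without repetition. If $\lambda\ne0$, the largest exponent with $\lambda_{ab}\ne0$ contradicts the last display. Hence $\lambda=0$.

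The implicit function theorem now gives continuous local solutions $u(\epsilon,C,h)$ of $\Gamma(\epsilon,C,u,u)=h$, and $w(\epsilon,C,u,h')$ of $\Gamma(\epsilon,C,u,w)=h'$. Both equal $u_*$ at the base point, and $\|u_*\|_1=2$. Shrinking the neighborhoods proves the lemma. ∎

### C.2 The random cell graph

Write $\Sigma_0=\Sigma(C,h[\epsilon])$, take $u$ from Lemma 2, and let $T=\lceil1/\epsilon\rceil$. Generation $t=0,1,\dots$ has $8^t$ cells, which are created in consecutive batches. For $t\le T$, each batch is one cell. For $t>T$, there are $4^t$ batches of $2^t$ cells.

**Types.** A cell of type $0$ is called *regular*, and uses the polynomial $w^0=u$. Put $D_0=0$. All cells in generations $t\le T$ are regular.

For $t>T$, put $k=\lfloor t^{1/4}\rfloor$ and $\sigma=e^{-k^2}$. Let $D_1,\dots,D_J$ be the nonzero symmetric matrices with entries in $\{0,\sigma,\dots,2k\sigma\}$. Then $J\le(2k+1)^{p^2}$, and $\|D_j\|\le2pk\sigma=o(\epsilon^{2p})$ uniformly over $t>T$.

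By Lemma 1 and continuity, $\Lambda(C,\cdot)$ has a bounded inverse near $C_*$. Consequently

$$\Sigma_0^{1/2}(I+D_j)\Sigma_0^{1/2}=\Sigma(C,h'[\epsilon])$$

for some $h'$ with $\|h'-h\|\lesssim\epsilon^{-2p}\|D_j\|=o(1)$. Lemma 2 supplies $w^j$ such that $(u,w^j)$ has this limiting covariance. Cells of type $j$ use $w^j$.

For each batch with $t>T$, draw fresh independent numbers $q_1,\dots,q_J$ from the density $2L\sin^2(\pi Lx)$ on $[0,1/L]$, where $L=tJ$. Call their joint density $\nu$, and put $q_0=1-\sum_{j\ge1}q_j\ge1-1/t$. Each cell of the batch independently receives type $j$ with probability $q_j$.

**Links.** At the start of a batch in generation $t\ge1$, the *pool* $\mathcal P$ consists of the regular cells of generation $t-1$ with fewer than $32$ daughters. Each cell of the batch chooses a mother independently and uniformly from $\mathcal P$. If cell $i$ has type $j$, set

$$\tilde x_i=M\Big(\tilde e_i+\epsilon\sum_lw^j_l\tilde x_{i(l)}\Big),\qquad x_i=\xi_i\tilde x_i.$$

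Here $i(l)$ is the ancestor $l$ generations back, missing ancestors are omitted, the $\tilde e_i$ are independent standard Gaussian vectors, and the $\xi_i$ are independent uniform signs. The $x_i$ follow Equation 1 with $A_{i,i(l)}=\epsilon\xi_i\xi_{i(l)}w_l^j$. The noises $\xi_i\tilde e_i$ are independent of $A$.

**Degrees.** A batch *fails* if three of its cells choose the same mother, or if more than half are not regular. If a batch fails, we remove all incoming edges of that batch and give later cells no parents.

Up to and including the first failure, the previous generation has at least $8^{t-1}/2$ regular cells. At most $8^t/32$ of them have $32$ or more daughters. Hence

$$|\mathcal P|\ge8^t/32.\tag{9}$$

In the resulting graph, each cell has at most $33$ daughters. Each column of $A$ thus has at most $\sum_{l=1}^{p^2}33^l\le\Delta$ nonzero entries. Each row has at most $p^2$, and all entries are bounded by $3\epsilon$. So $A\in\mathbb A_\infty^{\rm sp}(\eta)$.

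By a union bound, the probability that any batch fails is at most

$$\sum_{t>T}4^t\Big[8^t(32\cdot8^{-t})^2+(4/t)^{2^{t-1}}\Big]\lesssim2^{-T}.\tag{10}$$

**The reference law.** From now on, multiply all cells by $\Sigma_0^{-1/2}$. This matrix and its inverse are bounded. Let $\phi_j$ be the density of $\mathcal N(0,I+D_j)$, and write $\phi=\phi_0$.

Under the reference law $Q$, batches are independent. For $t\le T$, each cell has density $\phi$. For $t>T$, a batch is generated by drawing $q\sim\nu$ and then sampling its cells independently from $f_q=\sum_{j\ge0}q_j\phi_j$. In the original coordinates, $Q$ depends only on $\epsilon$ and $\Sigma_0$.

### C.3 Two Hermite estimates

Comparing Gaussian mixtures through Hermite coefficients is a standard method; see Wu and Yang [11]. For $f=\phi\sum_\alpha c_\alpha\mathrm{He}_\alpha$, put

$$\|f\|_\phi^2=\int\frac{f^2}{\phi}=\sum_\alpha\alpha!\,c_\alpha^2,\qquad\|f\|_+^2=\sum_\alpha2^{|\alpha|}\alpha!\,c_\alpha^2.$$

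We use the classical Bargmann transform

$$\mathcal Bf(z)=\int f(x)e^{z^Tx-z^Tz/2}\,dx=\sum_\alpha c_\alpha z^\alpha,\qquad z\in\mathbb C^p.$$

Let $\gamma$ have density $\pi^{-p}e^{-|z|^2}$ on $\mathbb C^p$. The monomials are orthogonal in $L^2(\gamma)$, with squared norms $\alpha!$. Thus

$$\|f\|_\phi^2=\int|\mathcal Bf(z)|^2d\gamma,\qquad\|f\|_+^2=\int|\mathcal Bf(\sqrt2z)|^2d\gamma.$$

The density of $\mathcal N(\mu,I+D)$ has transform $e^{z^T\mu+z^TDz/2}$.

Fix a batch in generation $t\ge1$, with no earlier failure. Let $g_j$ be the conditional density of a new cell of type $j$, given all variables generated in earlier batches, including the hidden ones. Here the new cell is taken before any removal of edges.

**Lemma 3.** *Conditionally on the earlier types and links, $\mathbb E\|g_j-\phi_j\|_+^2\lesssim\epsilon^28^{-t}$, uniformly in the batch and in $j$.*

*Proof.* Let $\mu_i$ be the contribution of the new cell's ancestors if its mother is $i\in\mathcal P$. Let $S$ be the covariance of its own noise term, so that $\|S-I\|\lesssim\epsilon^2$. Averaging over the mother and the sign gives

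$$\mathcal Bg_j(z)=e^{z^T(S-I)z/2}\,\frac1{|\mathcal P|}\sum_{i\in\mathcal P}\cosh(z^T\mu_i).\tag{11}$$

Given the graph, the $\mu_i$ are centered and jointly Gaussian. All their lineages are regular and have the same length, so they share one covariance $W$. Write $W_{ii'}=\mathbb E\mu_i\mu_{i'}^T$. We claim that

$$\max_i\sum_{i'}\|W_{ii'}\|\lesssim\epsilon^2.\tag{12}$$

To see this, measure a matrix by the largest of its absolute row and column sums. This norm is submultiplicative and invariant under transposition. By the degree bounds and a Neumann series, the map from the noises to the earlier cells has norm $O(1)$ for small $\epsilon$. The map from those cells to $(\mu_i)_{i\in\mathcal P}$ has norm $O(\epsilon)$. This proves Equation 12.

The mean of Equation 11 is $e^{z^T(S+W-I)z/2}$. By Equation 8, $\|S+W-I-D_j\|\lesssim\epsilon^24^{-t}$. The mean therefore differs from $\mathcal B\phi_j(z)$ by at most $O(\epsilon^24^{-t})|z|^2e^{O(\epsilon^2)|z|^2}$.

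The complex covariance of $e^{\pm z^T\mu_i}$ and $e^{\pm z^T\mu_{i'}}$ has modulus

$$\big|e^{z^TWz/2}\big|^2\,\big|e^{\pm z^TW_{ii'}\bar z}-1\big|\le\|W_{ii'}\|\,|z|^2e^{O(\epsilon^2)|z|^2}.$$

Sum over $i,i'$ using Equations 9 and 12, and add the squared bias. For small $\epsilon$, this gives

$$\mathbb E|\mathcal B(g_j-\phi_j)(z)|^2\lesssim\epsilon^28^{-t}e^{|z|^2/4}.$$

Replace $z$ by $\sqrt2z$ and integrate against $\gamma$. ∎

The next lemma lets us imitate a fluctuation of the pool by changing the type probabilities.

**Lemma 4.** *Let $k$ be large enough in terms of $p$. For every even $f$ with $\int f=0$ and $\|f\|_+<\infty$, there is $\beta\in\mathbb R^J$, depending linearly and continuously on $f$, such that*

$$\Big\|f-\sum_{j=1}^J\beta_j(\phi_j-\phi)\Big\|_\phi\le2^{1-k}\|f\|_+,\qquad\|\beta\|_1\le e^{2k^3}\|f\|_+.$$

*Proof.* Only monomials of positive even degree occur in $\mathcal Bf$. Those of degree above $2k$ contribute at most $2^{-k}\|f\|_+$ to the norm.

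For $|\alpha|=2d\le2k$, write $z^\alpha=\omega_1\cdots\omega_d$, where each $\omega_l$ is a product of two coordinates. Replace $z^\alpha$ by

$$\prod_{l=1}^d\frac{e^{\sigma\omega_l}-1}{\sigma}.$$

When this product is expanded into exponentials, its coefficients sum to zero. It is therefore a combination of the functions $e^{z^TD_jz/2}-1=\mathcal B(\phi_j-\phi)$, with total absolute coefficient at most $2^k\sigma^{-k}$.

Comparing power series, the replacement error is at most

$$|z|^{2d}\big(e^{k\sigma|z|^2}-1\big)\le k\sigma|z|^{2d+2}e^{k\sigma|z|^2}.$$

Its $L^2(\gamma)$ norm is at most $\sigma e^{O(k\log k)}$. There are at most $(2k+1)^p$ monomials to replace, and each has $|c_\alpha|\le\|f\|_+$. Since $\sigma=e^{-k^2}$, both bounds follow for large $k$. ∎

### C.4 Comparing the laws

For densities $f$ and $g$, write $d^2(f,g)=1-\int\sqrt{fg}$. This quantity is convex, subadditive on products, and does not increase under marginalization. Also, $\mathrm{TV}\le\sqrt{2d^2}$ and $d^2(g,f)\le\frac12\int(g-f)^2/f$.

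The following is a simple form of the bounds of Kabanov et al. [7]. We include its proof.

**Lemma 5.** *Let $P$ be the law of finitely many observations adapted to a filtration $(\mathcal F_i)$, with conditional densities $P_i(\cdot\mid\mathcal F_{i-1})$. Let $Q=\bigotimes_iQ_i$. If $\sum_i\mathbb E\,d^2(P_i(\cdot\mid\mathcal F_{i-1}),Q_i)\le\delta<1$, then $\mathrm{TV}(P,Q)\le3\delta^{1/3}$.*

*Proof.* By convexity, we may assume that the filtration is generated by the observations. Define $P'$ by following $P$, but switching permanently to $Q$ just before the running sum of the conditional values of $d^2$ would exceed $\delta^{2/3}$. Markov's inequality gives $\mathrm{TV}(P,P')\le\delta^{1/3}$.

The conditional affinities $a_i=\int\sqrt{P_i'Q_i}$ satisfy $\prod_ia_i\ge1-\delta^{2/3}$ on every path. Since each $\sqrt{P_i'Q_i}/a_i$ is a probability kernel, $\int\sqrt{P'Q}\ge1-\delta^{2/3}$. Hence $\mathrm{TV}(P',Q)\le\sqrt2\,\delta^{1/3}$. ∎

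We apply Lemma 5 to the batches of an auxiliary process. It keeps the first failed batch as originally generated, and draws all later batches from $Q$. By Equation 10, it is within $O(2^{-T})$ of the true process in total variation. Batches after a failure contribute nothing to the sum in Lemma 5.

**Early generations.** The root has covariance $I+O(\epsilon^2)$ and contributes $O(\epsilon^2)$. By Lemma 3, each cell in a generation $1\le t\le T$ contributes $O(\epsilon^28^{-t})$. The total is $O(T\epsilon^2)=O(\epsilon)$.

**Late generations.** Let $t>T$ and $N=2^t$. Given the past, a batch has density $\int g_q^{\otimes N}\nu(q)\,dq$, where $g_q=\sum_{j\ge0}q_jg_j$.

The function $g_0-\phi$ is even and integrates to zero. Apply Lemma 4 to it. The resulting $\beta$ depends only on the past, and

$$g_q-f_{q+\beta}=\Big[g_0-\phi-\sum_{j\ge1}\beta_j(\phi_j-\phi)\Big]+\sum_{j\ge1}q_j\big[(g_j-\phi_j)-(g_0-\phi)\big].$$

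Since $0\le q_j\le1/(tJ)$, Lemmas 3 and 4 and Minkowski's inequality give

$$\mathbb E\sup_q\|g_q-f_{q+\beta}\|_\phi^2\lesssim(4^{-k}+t^{-2})\,\epsilon^28^{-t},\qquad\mathbb E\|\beta\|_1^2\lesssim e^{4k^3}\epsilon^28^{-t}.\tag{13}$$

By a change of variables, the reference density of the batch is $\int f_{q+\beta}^{\otimes N}\nu(q+\beta)\,dq$. Whenever $\nu(q+\beta)>0$, we have $f_{q+\beta}\ge\phi/2$. Comparing the two joint laws of $q$ and the batch, the conditional value of $d^2$ is at most

$$d^2\big(\nu,\nu(\cdot+\beta)\big)+N\sup_q\|g_q-f_{q+\beta}\|_\phi^2.$$

The square root of each factor of $\nu$, extended by zero, is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2L^2$. The first term is therefore at most $\frac12\pi^2L^2\|\beta\|_2^2$.

There are $4^t$ batches in generation $t$. By Equation 13, the late generations contribute at most a constant times

$$\epsilon^2\sum_{t>T}\big(t^2J^2e^{4k^3}2^{-t}+4^{-k}+t^{-2}\big)\lesssim\epsilon^2.$$

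The series converges because $k=\lfloor t^{1/4}\rfloor$ and $J\le(2k+1)^{p^2}$.

Lemma 5 thus applies, with $\delta=O(\epsilon)$, to any number of batches. Together with Equation 10, it proves Theorem 3. ∎

## D Proofs of Theorem 2 and its corollaries

### D.1 Upper bounds

Cases (a) and (c) follow directly from Theorem 1. For case (b), the leading $2\times2$ block of any $C\in\mathbb U$ is a chain. Equation 5 then shows that $V(C,\cdot)$ is injective on $\mathbb S_3$, so Theorem 1 applies with $r=4$.

### D.2 Two gene graphs with the same covariance

**Lemma 6.** *Let $C_*\in\mathbb U$ and $0\ne\lambda_*\in\mathbb S_r$ satisfy $V(C_*,\lambda_*)=0$. Suppose the derivative of $V:\mathbb T\times\mathbb S_r\to\mathbb R^p$ is onto at this point. Fix $\rho>0$. For small $\epsilon$, there are $C_0,C_1\in\mathbb T$, tending to $C_*$ as $\epsilon\to0$, and $h\in\mathbb S$ such that*

$$\Sigma(C_0,h^*[\epsilon])=\Sigma(C_1,h[\epsilon]),\qquad\|h-h^*\|\le\rho,\qquad\|C_1-C_0\|\asymp\epsilon^r.\tag{14}$$

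*If $V(C_*,\cdot)$ already maps $\mathbb S_r$ onto $\mathbb R^p$, we may take $C_0=C_*$.*

*Proof.* Consider the divided difference

$$\Phi(C,B,\lambda;\delta,H)=\delta^{-1}M^{-1}\big[\Sigma(C+\delta B,H+\delta\lambda)-\Sigma(C,H)\big]M^{-T}.$$

It extends smoothly to $\delta=0$. By Equation 7,

$$\Phi(C,B,\lambda;0,0)=BM+(BM)^T+\Lambda(C,\lambda).\tag{15}$$

The map $B\mapsto BM+(BM)^T$ is a bijection from $\mathbb T$ to the symmetric matrices with zero diagonal. So Equation 15 vanishes at $(C_*,B_*,\lambda_*)$ for a unique $B_*\in\mathbb T$. By Lemma 1, $B_*\ne0$.

The derivative of Equation 15 in $(C,B,\lambda)$ is onto $\mathbb S$ at this point. Indeed, $B$ controls the off-diagonal entries, and the diagonal is $V(C,\lambda)$. The implicit function theorem gives a solution of $\Phi=0$ that tends to $(C_*,B_*,\lambda_*)$ as $(\delta,H)\to0$. If $V(C_*,\cdot)$ is onto, we may hold $C=C_*$ fixed.

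Take $H=h^*[\epsilon]$ and $\delta=c\epsilon^r$, with $c=\rho/(2\|\lambda_*\|)$. Put

$$C_0=C,\qquad C_1=C+\delta B,\qquad h_{ab}=h^*_{ab}+c\,\epsilon^{r-a-b}\lambda_{ab}.$$

Since $\lambda\in\mathbb S_r$, we have $\|h-h^*\|\le c\|\lambda\|\le\rho$ for small $\epsilon$. Equation 14 follows. ∎

We now obtain Equation 14 in each case of Theorem 2, with $C_*$ in the interior of $\mathbb K$.

**Case (a).** Take any interior point $C_*$. Since $\dim\mathbb S_{r_p}>p$, the map $V(C_*,\cdot)$ has a nonzero kernel vector in $\mathbb S_{r_p}$. It is onto by the definition of $\mathbb G$, so Lemma 6 applies.

**Case (b).** Let $C_*$ be the chain. Let $\lambda_*\in\mathbb S_4$ have entries

$$\lambda_{22}=1,\qquad\lambda_{12}=\lambda_{21}=-\tfrac12,\qquad\lambda_{13}=\lambda_{31}=-1,$$

and zeros elsewhere, omitting the last pair if $p=2$. By Equation 4, with $l=i-j$,

$$V_i(C_*,\lambda_*)=\sum_{j\le i}M_{ij}^2\Big(l^2-l-2\binom l2\Big)=0.$$

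For $i\ge3$, vary $M_{i1}$ alone. By Equation 3, row $i$ of both $G_1$ and $G_2$ changes at rate $(1,0,\dots,0)$, while row $i$ of $G_3$ is unchanged. Hence

$$\frac{\partial V_i}{\partial M_{i1}}=(G_2)_{i1}-(G_1)_{i1}-2(G_3)_{i1}=-(i-2)^2M_{i1}\ne0.$$

Together with Equation 5, this shows that the Jacobian of $V$ in the variables $(\lambda_{11},\lambda_{12},M_{31},\dots,M_{p1})$ is triangular with nonzero diagonal. Lemma 6 applies.

**Case (c).** Take an interior point $C_*\in\mathbb U$, and let $\lambda_*=H^{(1)}\in\mathbb S_2$. Now $B$ ranges over all lower triangular matrices, so $B\mapsto BM+(BM)^T$ is a bijection onto $\mathbb S$. The proof of Lemma 6 applies with $C=C_*$ and $\lambda=\lambda_*$ held fixed, and gives Equation 14 with $r=2$.

### D.3 Lower bounds

Take $\rho$ from Theorem 3 and $\epsilon=\eta/(3\Delta)$. For small $\eta$, both matrices in Equation 14 lie in $\mathbb K$ and in the neighborhood required by Theorem 3. That theorem gives random cell graphs whose data laws $P_0$ and $P_1$ are close to the same reference law. Thus $\mathrm{TV}(P_0,P_1)\lesssim\eta^{1/3}$ for every $n$, which is the last assertion of Theorem 2.

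We finish with Le Cam's two-point argument. Integrating the triangle inequality against $\min(P_0,P_1)$ shows that every estimator satisfies

$$\mathbb E_{P_0}\|\hat C-C_0\|+\mathbb E_{P_1}\|\hat C-C_1\|\ge\|C_0-C_1\|\big(1-\mathrm{TV}(P_0,P_1)\big).$$

An average over cell graphs is at most the supremum, so $R_n^{\rm sp}\gtrsim\eta^r$.

For the other term, take $A=0$ and two points near $C_*$ at distance $cn^{-1/2}$. The rows are independent Gaussians, so the Kullback–Leibler divergence is $O(c^2)$. For small $c$, Pinsker's inequality and the same display give $R_n^{\rm sp}\gtrsim n^{-1/2}$. This proves Theorem 2. ∎

**Proof of Corollary 1.** By Proposition 1, $\mathbb K$ contains a closed ball inside $\mathbb G$. We may decrease $\eta$. Take the pair from Theorem 2(a), with total variation at most $1/2$ for all $n$.

Suppose $\hat C_n$ were consistent for every fixed $(A,C)$. By dominated convergence, it would converge in probability to $C_0$ under $P_0$ and to $C_1$ under $P_1$. The total variation would then tend to $1$, a contradiction. ∎

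**Proof of Corollary 2.** Use case (b) with the given chain as $C_*$, and write $a=(C_*)_{21}$ and $b=(C_*)_{32}$. By Equation 5, $V(C_*,\cdot)$ maps $\mathbb S_4$ onto $\mathbb R^3$, so we may take $C_0=C_*$ in Lemma 6.

At $(C_*,\lambda_*)$, Equation 4 gives $\Lambda_{31}=-2ab$ and $\Lambda_{32}=-b(1+a^2)/2$. Solving Equation 15 for $B_*$ yields

$$(B_*)_{31}=-\Lambda_{31}+a\Lambda_{32}=\tfrac12ab(3-a^2)\ne0.$$

Hence $|(C_1)_{31}|\asymp\eta^4$. The two error probabilities of any test, averaged over the random cell graphs, sum to at least $1-\mathrm{TV}(P_0,P_1)\ge1-O(\eta^{1/3})$. ∎
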